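# How many mixture components can be claimed with confidence?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample can bound the number of components (the order) of a finite mixture from below, but not from above. We determine how large the sample must be for such a bound to be informative when the order may be as large as $k$. For any location-scale class of components whose shapes form a compact set, in any fixed dimension, the answer is $\Theta(k/\log k)$: fewer observations than components. No separation, minimum weight, identifiability, or bound on the locations and scales is required. From a sample of this size we construct a distribution-free lower confidence band for the total variation distances to the $g$ component models, for all $g\le k$. On $k$ component mixtures, the band is accurate to any fixed tolerance. This covers all univariate normal mixtures, and multivariate normal mixtures with bounded condition numbers. With unrestricted covariance matrices, the answer changes to $\Theta(k\log k)$ in every dimension $d\ge3$. In the plane, we show that it lies between $k$ and $k\log k$.

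## 1 Introduction

Fix a class $\mathcal K$ of probability density functions (PDFs) on $\mathbb R^d$, whose members are called components. Let $\mathcal M_g$ be the set of mixtures of at most $g$ components. The data $X_1,\dots,X_n$ are independent with common PDF $f_0$. The order $g_0(f_0)$ is the least $g$ such that $f_0\in\mathcal M_g$, and is infinite if there is none. We write $[k]=\{1,\dots,k\}$, $f(B)=\int_Bf$, and $\|\cdot\|$ for the $L^1$ norm.

Nguyen et al. (2021), following Wasserman et al. (2020), test the hypotheses $\mathrm H_g:f_0\in\mathcal M_g$ for $g=1,2,\dots$ and report the first index $\hat g_n$ that is not rejected. They show that this sequential testing procedure (STP) satisfies
$$\Pr(\hat g_n\le g_0(f_0))\ge1-\alpha,$$
and that its split likelihood ratio tests are consistent against each fixed alternative. In their simulations, however, the bound deteriorates sharply when the order rises from 5 to 10. This raises the question of how the sample size must grow with the number of components.

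No procedure recovers $g_0$ uniformly, because a component may be nearly redundant. We therefore define the approximation profile and the effective order by
$$\Delta_g(f)=\inf_{h\in\mathcal M_g}\tfrac12\|f-h\|=\inf_{h\in\mathcal M_g}\int(f-h)_+,\qquad g_\epsilon(f)=\min\{g:\Delta_g(f)\le\epsilon\}.$$
Let $n^*(k,\epsilon)$ be the least $n$ for which some, possibly randomized, statistic satisfies
$$\Pr\big(g_\epsilon(f_0)\le\hat g_n\le g_0(f_0)\big)\ge3/4\quad\text{for all }f_0\in\mathcal M_k.\tag{1}$$
Thus the bound must be valid, and it must count all the components needed to describe $f_0$ to accuracy $\epsilon$. Capping $\hat g_n$ at $k$ makes it valid for every $f_0$. Hence $k$ is the range over which the bound is informative, and is not an assumption needed for coverage.

For fixed $d$ and fixed small $\epsilon$, we obtain the following rates.

| Components | $n^*(k,\epsilon)$ |
|---|---|
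| Any location-scale class with a compact set of shapes | $\Theta(k/\log k)$ |
| Normal, with $d=1$ or bounded condition numbers | $\Theta(k/\log k)$ |
| Normal, unrestricted, $d\ge3$ | $\Theta(k\log k)$ |
| Normal, unrestricted, $d=2$ | $\Omega(k)$ and $O(k\log k)$ |

The first row comes from a stronger result: the whole profile $(\Delta_g(f_0))_{g\le k}$ can be estimated from $O(k/\log k)$ observations.

Sharp results on order selection have mostly concerned few components, or separated ones. Shi and Drton (2024) find the detection boundary of the split test of one component against two. Liu and Zhang (2026) and Gassiat and Naulet (2026) study exact recovery for normal mixtures with a common covariance, separated means and weights bounded below. The latter authors show that the cost is exponential in the order when the means are close.

Without separation, the available approach is to estimate $f_0$ first, as in the univariate model selection algorithm of Li et al. (2022). For normal mixtures this takes at least of order $k$ observations, and $k$ times a polylogarithmic factor suffices (Ashtiani et al., 2020). Our band measures the error of the best fit from a sample too small to find that fit. Kong and Valiant (2018) exhibit a similar phenomenon in linear regression.

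The closest earlier results concern discrete distributions, whose components are point masses. Valiant and Valiant (2011a,b) discovered the rate $k/\log k$ for support size and for $L^1$ distance, and Wu and Yang (2019) sharpened the former result using Chebyshev polynomials. Orlitsky et al. (2016) showed that $n$ observations predict the number of species in a sample of size of order $n\log n$. Criterion (1) is the mixture version of the support size bounds of Ferreira Pinto and Harms (2024) and Wang (2026).

We take polynomial extrapolation and moment matching from this literature. In those problems each observation reveals its component, and the target is a sum over components. Here the components overlap at arbitrary scales, and the target is the value of a global non-convex optimization problem.

Section 2 states the results for general component classes, and Section 3 constructs the tests. Section 4 treats unrestricted normal mixtures. Sections 5 and 6 give extensions and conclusions. Proofs are collected in the Appendix.

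## 2 Confidence via the approximation profile

**Theorem 1.** *Suppose that:*

- **(A1)** $\mathcal K=\{\sigma^{-d}h((\cdot-\mu)/\sigma):h\in\mathcal H,\ \mu\in\mathbb R^d,\ \sigma>0\}$ *for a nonempty set of PDFs* $\mathcal H$;
- **(A2)** $\mathcal H$ *is relatively compact in* $L^1(\mathbb R^d)$.

*For each $\epsilon\in(0,1)$ there are constants $C$ and $k_0$, depending only on $\epsilon$, $d$ and $\mathcal H$, with the following property. If $k\ge k_0$ and $n\ge Ck/\log k$, there are randomized statistics $\hat\Delta_1,\dots,\hat\Delta_k$ such that, for every PDF $f_0$,*
$$\Pr\Big(\Delta_g(f_0)-4\Delta_k(f_0)-\epsilon\le\hat\Delta_g\le\Delta_g(f_0)\ \text{ for all }g\in[k]\Big)\ge1-k^{-1/4}.\tag{2}$$

*Proof.* See Section 3 and the Appendix. ∎

Assumption (A1) leaves locations and scales free, so components may be nested at arbitrarily different scales. Assumption (A2) restricts only their shapes. It holds for any single shape, for normal PDFs with bounded condition numbers, and for $t$ PDFs with bounded condition numbers and degrees of freedom at least one. It also holds for the standardized univariate log-concave PDFs, whose mixtures are not identifiable. Nothing is assumed about $f_0$.

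We now run the STP, rejecting $\mathrm H_g$ when $\hat\Delta_g>0$ and stopping at $k$ at the latest.

**Corollary 1.** *On the event in (2), the output satisfies $\hat g_n\le g_0(f_0)$. If $f_0\in\mathcal M_k$, it also satisfies $\hat g_n\ge g_\epsilon(f_0)$.*

*Proof.* If $g_0>k$, the first claim is trivial. Otherwise $\Delta_{g_0}=\Delta_k=0$, so the STP stops at some $g\le g_0$ with $\hat\Delta_g\le0$. For that $g$, (2) gives $\Delta_g\le\epsilon$. ∎

Given $n$, we may take $k$ of order $n\log n$, and the bound can then be of that order. Likelihood maximization cannot achieve this, for any component class. By Carathéodory's theorem, the values of any finite mixture at the data are reproduced by a member of $\mathcal M_{n+1}$. Thus the split and swapped tests never reject $\mathrm H_{n+1}$, and information criteria never select more than $n+1$ components.

The sample size in Theorem 1 is optimal for every class to which the theorem applies.

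**Theorem 2.** *Under (A1) and (A2), $n^*(k,\epsilon)=\Theta(k/\log k)$ for each fixed $\epsilon\in(0,1/2)$.*

*Proof.* See the Appendix. ∎

## 3 Test of order via an emulated sample

We first express $\Delta_g$ through a sum of local costs. We then estimate those costs from a virtual sample of size $O(k)$. Finally, we reproduce the mean of that estimator using $O(k/\log k)$ real observations.

Write $f=f_0$, and fix $g\in[k]$ and a small $\delta>0$ with $1/\delta$ an integer. Constants may depend on $\delta$, $d$ and $\mathcal H$, but never on $f$, $g$, $k$, or the integer $\ell$ below.

### 3.1 A random partition

Random shifts localize geometric optimization problems (Arora, 1998). We use the random dyadic system of Nazarov et al. (2003). Let $\zeta_i$, $i\in\mathbb Z$, be independent and uniform on $\{0,1\}^d$. The dyadic cubes of side $2^j$ are
$$2^j([0,1)^d+z)+\sum_{i<j}2^i\zeta_i,\qquad z\in\mathbb Z^d.$$
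Halve each cube along coordinates $1,\dots,d$ in turn. The cubes and the intermediate sets are called *boxes*. They form a binary tree, and almost surely every bounded set lies in a box. Let $\mathcal S_m$ be the set of nonnegative combinations of $m$ box indicators.

Given a finite set $Y$, call a box a *fork* if both its children meet $Y$. Each child $Q$ of a fork defines a *cell*. The cell is $Q$ if $Q$ holds one point of $Y$. Otherwise it is $Q\setminus Q'$, where $Q'$ is the largest fork contained in $Q$. Empty cells are discarded. There are at most $2|Y|$ cells, and they partition the largest fork. Let $O$ be the complement of that fork, with $O=\mathbb R^d$ if $|Y|\le1$.

Below, $Y$ is a Poisson process with intensity $Nf$, where $N=g/M$ and $M\ge1$ is a constant. Sums over $A$ run over its cells.

Let $h$ range over nonnegative combinations of components, including $h=0$, and let $\#h$ be the number of terms. For $\lambda\in[0,1]^2$ and integrable $p\ge0$, put
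$$J_\lambda(p)=\inf_h\Big\{\int(p-h)_++\lambda_1\frac{\#h}{g}+\lambda_2\int h\Big\}.\tag{3}$$
Let $\Lambda=\{\delta,2\delta,\dots,1\}^2$.

**Lemma 1.** *There are constants $M$ and $g_*\ge2M/\delta$ such that, for $g\ge g_*$ and every PDF $f$,*
$$\mathrm E\Big|\sum_AJ_\lambda(f1_A)-J_\lambda(f)\Big|\le\delta^3\quad(\lambda\in\Lambda),\tag{4}$$
$$\Delta_g(f)-4\delta\le\max_{\lambda\in\Lambda}\{J_\lambda(f)-\lambda_1-\lambda_2\}\le\Delta_g(f).\tag{5}$$

### 3.2 Local statistics

Put $L(a,y)=(1-a/y)_+$. For $s\ge0$ and $X\sim f$, we have $\int(f-s)_+=\mathrm EL(s(X),f(X))$. Distances are therefore easy to estimate when observations carry their density values, as in Canonne and Rubinfeld (2014). We supply approximate values, called *marks*.

Write $x\prec x'$ if $x$ lies in the lower child of the smallest box containing both points. This is a linear order in which boxes are intervals. Let $N_1=M_1k$ for a constant $M_1$, and let $\pi$ be a PDF on $(0,\infty)$ with
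$$\pi\big(\{\xi:|N_1\xi-1|\le\delta\}\big)\ge1-\delta.\tag{6}$$
To mark $x$, draw $x'\succ x$ from the sub-probability density $f(x')\pi(f([x,x']))$, and set
$$y=\frac1{N_1\operatorname{vol}[x,x']}.\tag{7}$$
With the remaining probability, set $y=1$.

Let $m,b,r$ be integer constants. For a set $z$ of at most $r$ marked points, define
$$u_\lambda(z)=\inf_{s\in\mathcal S_m}\Big\{\frac1{bN}\sum_{(x,y)\in z}L(s(x),y)+J_\lambda(s)\Big\},$$
and put $u_\lambda(z)=0$ if $|z|>r$. Taking $s=0$ shows that $0\le u_\lambda\le r/(bN)$ and $u_\lambda(\emptyset)=0$. Let $Z$ be an independently marked Poisson process with intensity $bNf$, independent of $Y$, and put
$$W_\lambda=\sum_Au_\lambda(Z\cap A).$$

For $g<g_*$ no partition is needed. We take $r$ independent marked points from $f$ and put
$$W_\circ=u_\circ\big((x_i,y_i)_{i\le r}\big)=\inf_{s\in\mathcal S_m}\Big\{\frac1r\sum_{i=1}^rL(s(x_i),y_i)+\inf_{h\in\mathcal M_g}\int(s-h)_+\Big\}\in[0,1].$$
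Define $T_g=\max_{\lambda\in\Lambda}\{\mathrm EW_\lambda-\lambda_1-\lambda_2\}$ for $g\ge g_*$, and $T_g=\mathrm EW_\circ$ for $g<g_*$.

**Lemma 2.** *The constants $m,b,r,M_1$ can be chosen, in that order and with $b$ as large as desired, so that for all $g\in[k]$, all $f$, and all $\pi$ satisfying (6),*
$$\Delta_g(f)-4\Delta_k(f)-12\delta\le T_g\le\Delta_g(f)+12\delta.$$

### 3.3 Emulation from a smaller sample

We index possible cells by *candidates* $\tau$, of two kinds.

- A pair of boxes $Q'\subsetneq Q$ has $A_\tau=Q\setminus Q'$ and $i_\tau=0$. Its *witnesses* are the sibling of $Q$ and the two children of $Q'$.
- A single box $Q$ has $A_\tau=Q$ and $i_\tau=1$. Its only witness is the sibling of $Q$.

The cells of $Y$ correspond one to one to the candidates for which $A_\tau$ holds exactly $i_\tau$ points of $Y$ and every witness meets $Y$. This event has probability $\omega_\tau e^{-v_\tau}$, where
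$$v_\tau=Nf(A_\tau),\qquad\omega_\tau=v_\tau^{i_\tau}\prod_{\text{witnesses }B}\big(1-e^{-Nf(B)}\big).$$
Let $\bar u_\lambda$ be the mean of $u_\lambda$ over the marks. Given the dyadic system,
$$\mathrm EW_\lambda=\sum_\tau\omega_\tau e^{-v_\tau}e^{-bv_\tau}\sum_{j=1}^r\frac{(bN)^j}{j!}\int_{A_\tau^j}\bar u_\lambda\,f^{\otimes j}.\tag{8}$$
The next lemma lets us emulate both the exponentials and the marks.

**Lemma 3.** *For each $\eta>0$ and $D\in\mathbb N$ there is an integer $q$ with the following property. For each odd $\ell\ge3$, there are $\kappa\in[\ell/12,\ell]$ and numbers $(a_j)_{j\in\mathbb Z}$, with $a_0=1$, $|a_j|\le6^{q\ell}$, and $a_j=0$ unless $0\le j\le q\ell$, such that $\Psi(v)=\mathrm Ea_{\mathrm{Poisson}(v/\kappa)}$ satisfies*
$$0\le\Psi(v)\le1,\qquad|\Psi(v)-e^{-v}|\le\eta\min(v,1)(1+v)^{-D}\quad(v\ge0).$$

Take $D=r+b+3$ and $n_1=bN_1/\kappa$, and let $\pi(\xi)\propto\xi^b\Psi(bN_1\xi)$. As $\eta\to0$, the law of $bN_1\xi$ approaches the Gamma$(b+1)$ law in total variation, uniformly in $\ell$. Hence (6) holds for large $b$ and small $\eta$.

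The PDF of $n_1\xi$ is proportional to $\sum_ja_je^{-t}t^{j+b}/j!$, whose integral is at least $\kappa^{-b-1}/2$. It is therefore a signed combination of Gamma$(i)$ PDFs, $i\le q\ell+b+1$, with coefficients satisfying
$$\sum_ic_i=1,\qquad\sum_i|c_i|\le e^{C\ell}.$$

Let $V_1,\dots,V_r$ be independent Poisson processes with intensity $n_1f$. Let $y_i(x;V)$ be the value (7) when $x'$ is the $i$th successor of $x$ in $V$, or $1$ if there is no such point. The $f$-mass up to that successor, multiplied by $n_1$, is a Gamma$(i)$ waiting time. Consequently $\sum_ic_i\operatorname{Law}(y_i(x;V))$ is exactly the law of the mark of $x$. For $u=u_\lambda$ or $u=u_\circ$,
$$\hat u(x_1,\dots,x_j)=\sum_{i_1,\dots,i_j}c_{i_1}\cdots c_{i_j}\,u\Big(\big(x_t,y_{i_t}(x_t;V_t)\big)_{t\le j}\Big)$$
is thus unbiased for $\bar u(x_1,\dots,x_j)$.

Let $Y'$ and $Z'$ be further independent Poisson processes, with intensities $Nf/\kappa$ and $bNf/\kappa$. Write $Y'(B)$ and $Z'(B)$ for their counts in $B$. For $A=A_\tau$, put
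$$\Xi_\tau=(\kappa Y'(A))^{i_\tau}a_{Y'(A)-i_\tau}\prod_{\text{witnesses }B}(1-a_{Y'(B)})\sum_{j=1}^r\frac{\kappa^j}{j!}a_{Z'(A)-j}\sum_{\substack{x_1,\dots,x_j\in Z'\cap A\\\text{distinct}}}\hat u_\lambda(x_1,\dots,x_j).$$

Define $\hat W_\lambda$ by averaging $\sum_\tau\Xi_\tau$ over $\lceil k/g\rceil$ independent copies of $(Y',Z')$. Define $\hat W_\circ$ by averaging $\hat u_\circ$ over $\lceil k/\ell\rceil$ disjoint $r$-tuples of further observations. In both cases, we finish by averaging over the dyadic system, with the samples held fixed.

**Lemma 4.** *For a sufficiently small constant $\eta$, there is a constant $C_1$ such that, for all odd $\ell\in[3,\log k]$, each estimator $\hat W$ uses $O(k/\ell)$ observations in expectation and satisfies*
$$|\mathrm E\hat W-\mathrm EW|\le\delta,\qquad\operatorname{Var}\hat W\le e^{C_1\ell}/k.$$

Taking $\ell$ to be a small multiple of $\log k$ gives Theorem 1.

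## 4 Normal mixture models

Now let $\mathcal K$ contain every normal PDF on $\mathbb R^d$. When $d=1$, (A1) and (A2) hold. When $d\ge2$, arbitrarily thin components violate (A2), and the conclusion of Theorem 2 fails.

**Theorem 3.** *Fix $d$ and $0<\epsilon\le1/2000$. For unrestricted normal components:*

1. *if $d=1$, then $n^*(k,\epsilon)=\Theta(k/\log k)$;*
2. *if $d=2$, then $n^*(k,\epsilon)$ is $\Omega(k)$ and $O(k\log k)$;*
3. *if $d\ge3$, then $n^*(k,\epsilon)=\Theta(k\log k)$.*

*For $d\ge2$, the lower bounds persist if $g_\epsilon(f_0)$ in (1) is divided by any fixed constant.*

*Proof.* See the Appendix. ∎

In three or more dimensions, $n$ observations can thus certify orders up to about $n\log n$ when condition numbers are bounded. Without that restriction, the guaranteed range is only about $n/\log n$, and estimating the density first is an optimal strategy.

The difficult mixtures have randomly oriented components of thickness about $1/k$, of the kind used for computational lower bounds by Diakonikolas et al. (2017). Informally, there are about $k^d$ distinguishable components of this shape. We must count $k$ weak signals among $k^d$ positions, and such problems change character when the number of positions passes $k^2$ (compare Carpentier and Verzelen, 2019). The plane is the critical case.

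## 5 Extensions

### 5.1 Misspecified components

If the subpopulations are not exactly members of $\mathcal K$, the order may be infinite, while the effective order remains meaningful. For $t\ge0$, let $\hat g_n(t)$ be the first $g\in[k]$ with $\hat\Delta_g\le t$, or $k$ if there is none. For every PDF $f_0$, the event in (2) implies
$$\hat g_n(t)\le g_t(f_0)\quad\text{for all }t>0.$$
The tolerance $t$ can therefore be chosen after seeing the data.

### 5.2 Two-sided intervals

If $f_0\in\mathcal M_k$, the same event gives
$$\hat g_n(t)\le g_t(f_0)\le\hat g_n(t-\epsilon)\quad\text{for all }t\ge\epsilon.$$
Some assumption on $f_0$ is unavoidable for the upper limit, for the reasons given by Donoho (1988).

## 6 Conclusions

We have found the sample size needed for an informative confidence bound on the order of a mixture. It is $\Theta(k/\log k)$ for every location-scale class with a compact set of shapes, and $\Theta(k\log k)$ for unrestricted normal components when $d\ge3$. In the first case, the same sample determines the whole approximation profile.

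We have not determined the rate for unrestricted normal components in the plane, or the optimal dependence on $\epsilon$ and $d$. Our constants are large, and we make no claim about running time or performance at moderate sample sizes.

## Appendix

The letters $C$ and $c$ denote positive constants that may change between occurrences.

### Preliminary facts

Relatively compact subsets of $L^1$ are uniformly tight, uniformly integrable, and uniformly continuous under translation. Under (A1) and (A2), for each $\gamma>0$ there are therefore constants $C_\gamma,R,T$ with the following properties.

**(F1)** Each component is within $\gamma$ of a member of $\mathcal S_{C_\gamma}$, for every dyadic system.

**(F2)** The uniform PDF on a box, or on a box with a smaller box removed, is within $\gamma$ of a member of $\mathcal M_{C_\gamma}$. Indeed, up to location and scale these PDFs form a relatively compact set. Each member of a finite net is approximated by its convolution with a narrow component, and hence by a finite mixture.

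**(F3)** For a component $\varphi$ with location $\mu$ and scale $\sigma$, let $Q$ be the dyadic cube containing $\mu$ with side in $[R\sigma,2R\sigma)$. Then $\mathrm E\varphi(Q^c)\le\gamma$, since $\Pr(x\notin Q)\le|x-\mu|_1/(R\sigma)$. Each of the $2^T$ boxes $T$ generations below $Q$ has $\varphi$-mass at most $\gamma$. Averaging $\varphi1_Q$ over each of these boxes moves it by at most $\gamma$ in $L^1$.

Let $\mathcal P_m\supset\mathcal S_m$ consist of the linear combinations of $m$ indicators of parallelotopes.

**(F4)** The sets $\{(x,z):s(x)<z\}$, $s\in\mathcal P_m$, have Vapnik–Chervonenkis (VC) dimension $O(m\log2m)$. Indeed, on $n\ge2$ points the $2dm$ half-spaces generate at most $n^{Cm}$ patterns. Given those, so do the $m$ coefficients (Baum and Haussler, 1989). Over a class of VC dimension $V$, the expected uniform deviation of the empirical measure is $O(\sqrt{V/n})$ (Devroye and Lugosi, 2001, Chs. 3–4).

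For a Poisson process $\Pi$ with finite intensity measure $\nu$, we use the Mecke formula and the Poincaré inequality (Last and Penrose, 2017, Chs. 4 and 18):
$$\mathrm E\sum_{\text{distinct }x_1,\dots,x_j\in\Pi}H(x_{1:j},\Pi\setminus x_{1:j})=\int\mathrm EH(x_{1:j},\Pi)\,d\nu^j,$$
$$\operatorname{Var}H(\Pi)\le\int\mathrm E\{H(\Pi\cup\{x\})-H(\Pi)\}^2\,\nu(dx).$$

We need three properties of the cells.

**(C1)** *If $B'$ is the largest fork contained in a box $B$, or is empty if there is none, then $B\setminus B'$ lies in one cell or in $O$.*

If $B\supset Y$, the difference lies in $O$. If $B$ meets $Y$ without containing it, take the largest box with the same trace on $Y$. It is a child of a fork, and its cell contains $B\setminus B'$. If $B$ misses a nonempty $Y$, apply these cases to the smallest ancestor of $B$ that meets $Y$.

**(C2)** $\mathrm Ef(O)\le2/N$.

At most two points $y\in Y$ lie in the set $O$ formed from $Y\setminus\{y\}$. The Mecke formula gives the claim.

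**(C3)** *For every $x$, $\sum_{\tau:x\in A_\tau}\omega_\tau(1+v_\tau)^{-4}\le11$.*

We use the thinning argument of Clarkson and Shor (1989). At intensity $tNf$, $t\le1$, candidate $\tau$ occurs with probability at least $t^3\omega_\tau e^{-tv_\tau}$, because $1-e^{-tv}\ge t(1-e^{-v})$. At most one cell contains $x$. Now integrate over $t$, using $\int_0^1t^3e^{-tv}dt\ge(1+v)^{-4}/(4e)$.

Integrating (C3) against $Nf$ gives
$$\sum_\tau\omega_\tau v_\tau(1+v_\tau)^{-4}\le11N,\qquad\text{and hence}\qquad\mathrm E\sum_Af(A)^2\le C/N.\tag{9}$$

### Proof of Lemma 1

Subadditivity gives $J_\lambda(f)\le\sum_AJ_\lambda(f1_A)+f(O)$. By (C2), the left side of (4) is therefore at most
$$\mathrm E\sum_AJ_\lambda(f1_A)-J_\lambda(f)+4/N.$$
Choose $h=\sum_jw_j\varphi_j$ whose objective in (3) is at most $\min\{1,J_\lambda(f)+\gamma\}$. Then $\int h\le1/\delta$. We distribute $h$ among the cells.

Let $Q_j$ and $s_j$ be the cube and the averaged function that (F3) assigns to $\varphi_j$, and put $e_j=\varphi_j(Q_j^c)$. Call $j$ *crowded* if $Q_j$ is a fork or has a fork fewer than $T$ generations below it.

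If $j$ is not crowded, (C1) and (F3) show that a single cell, or $O$, carries all but $e_j+\gamma$ of the mass of $\varphi_j$. Assign $w_j\varphi_j$ to that cell, or discard it in the case of $O$.

The crowded indices involve at most $T|Y|$ distinct cubes. Thus $s=\sum_{\text{crowded}}w_js_j$ uses at most $T2^T|Y|$ boxes. Enlarge $Y$ by a point in each child of each such box. All these boxes become forks, and the old forks remain forks. Each old cell is then a union of new cells, and $s$ is constant on each new cell. Approximate $s$ on each new cell by (F2), and assign the result to the old cell containing it, if there is one.

We obtain combinations $h_A$ with
$$\sum_A\#h_A\le\#h+C'_\gamma|Y|,\qquad\sum_A\|h1_A-h_A\|\le2\sum_jw_j(e_j+\gamma).$$
The last expression has mean at most $4\gamma/\delta$. Using $h_A$ in (3) gives
$$\mathrm E\sum_AJ_\lambda(f1_A)\le J_\lambda(f)+\gamma+8\gamma/\delta+C'_\gamma/M.$$
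Choosing $\gamma$, then $M$, then $g_*$ proves (4).

The upper bound in (5) follows by restricting (3) to $\mathcal M_g$. For the lower bound, increase $g_*$ if necessary. By (4), (C2) and (9), some realization of the partition satisfies
$$\sum_{\lambda\in\Lambda}\Big|\sum_AJ_\lambda(f1_A)-J_\lambda(f)\Big|+f(O)+3\max_Af(A)\le2\delta.\tag{10}$$

We bound the duality gap as in Aubin and Ekeland (1976). Let $U_A$ be the set of triples $(\int(f1_A-h)_+,\#h/g,\int h)$, and let $U$ be the convex hull of $\sum_AU_A$. The minimax theorem for a biaffine function, with one compact convex domain, gives
$$\sup_{\lambda\in[0,1]^2}\Big\{\sum_AJ_\lambda(f1_A)-\lambda_1-\lambda_2\Big\}=\inf_{t\in U}\{t_0+(t_1-1)_++(t_2-1)_+\}.\tag{11}$$
By the Shapley–Folkman lemma, each $t\in U$ is a sum of points $t_A\in\operatorname{conv}U_A$, with $t_A\in U_A$ for all but at most three cells. Using zero on those cells gives an $h$ with
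$$\int(f-h)_+\le t_0+f(O)+3\max_Af(A),\qquad\#h\le gt_1,\qquad\int h\le t_2.$$
Scaling $h$ down to mass at most one costs at most $(t_2-1)_+$. Keeping only its $g$ heaviest terms then costs at most $(t_1-1)_+$. Raising its mass to one costs nothing.

Thus $\Delta_g(f)$ is at most (11) plus $f(O)+3\max_Af(A)$. Rounding $\lambda$ up to $\Lambda$ loses at most $2\delta$, because $J_\lambda$ is nondecreasing in $\lambda$. Together with (10), this proves (5). ∎

### Proof of Lemma 2

**Accuracy of the marks.** Put
$$\rho(y,y')=\sup_{a\ge0}|L(a,y)-L(a,y')|=1-\min(y/y',y'/y),$$
and let $\rho(y,0)=\rho(0,y)=1$ for $y>0$. The triangle inequality holds, and $\rho(y,y')\le|1-y'/y|$.

Let $s\ge0$ be a linear combination of $m'$ box indicators, and put $\beta=2\delta+4(m'+1)/N_1$. We claim that, for $x\sim f$ with mark $y$,
$$\mathrm EL(s(x),y)\le\int(f-s)_++\beta,\qquad\mathrm E\rho(y,f(x))\le2\|f-s\|+\beta.\tag{12}$$

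The variable $F(x)=f(\{z:z\prec x\})$ is uniform on $[0,1]$. We may generate the mark by drawing $\xi\sim\pi$ independently. If $F(x)+\xi<1$, the interval $I=[x,x']$ exists and has $f$-mass $\xi$.

Outside an event of probability at most $\beta-\delta$, the interval exists, $|N_1\xi-1|\le\delta$, and $s$ is constant on $I$. Indeed, given $\xi\le2/N_1$, the interval crosses a given end of a box, or fails to exist, with probability at most $2/N_1$ in each case.

On the good event, $\bar y=\xi/\operatorname{vol}I$ satisfies
$$\rho(y,\bar y)\le\delta,\qquad L(s(x),\bar y)\le\xi^{-1}\int_I(f-s)_+,\qquad\rho(\bar y,s(x))\le\xi^{-1}\int_I|f-s|.$$
Given $\xi$, a fixed point belongs to $I$ with probability at most $\xi$. By Fubini's theorem, the last two bounds have means at most $\int(f-s)_+$ and $\|f-s\|$. Also $\mathrm E\rho(f(x),s(x))\le\|f-s\|$. This proves (12).

**Upper bound for $g\ge g_*$.** Call a cell heavy if $Nf(A)>t$. By (9), a large constant $t$ makes the expected total mass of heavy cells at most $\delta$. Put $s_A=0$ on those cells.

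On each other cell, choose $h_A$ with objective at most $\min\{f(A),J_\lambda(f1_A)+\delta f(A)\}$. Then $\#h_A\le Mt/\delta$ and $\int h_A\le f(A)/\delta$. For large $m$, (F1) gives $s_A\in\mathcal S_m$ with $\|s_A-h_A\|\le\delta f(A)$. Hence
$$\int_A(f-s_A)_++J_\lambda(s_A)\le J_\lambda(f1_A)+3\delta f(A).$$

The function $s=\sum_As_A1_A$ is a linear combination of at most $4m|Y|$ box indicators, so $\mathrm E\beta\le3\delta$ for large $M_1$. Given the partition, the mean of $W_\lambda$ is at most $\mathrm EL(s(x),y)+\sum_AJ_\lambda(s_A)$. By (12), (C2) and (4),
$$\mathrm EW_\lambda\le J_\lambda(f)+9\delta.$$

**Lower bound for $g\ge g_*$.** For every $s\in\mathcal S_m$, we have $J_\lambda(f1_A)\le\int_A(f-s)_++J_\lambda(s)$. Therefore $J_\lambda(f1_A)-u_\lambda(Z\cap A)$ is at most
$$\sup_{s\in\mathcal S_m}\Big|\frac1{bN}\sum_{Z\cap A}L(s(x),f(x))-\int_A(f-s)_+\Big|+\frac1{bN}\sum_{Z\cap A}\rho(y,f(x))+f(A)1\{|Z\cap A|>r\}.$$

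Note that $L(s(x),f(x))=\Pr(s(x)<Uf(x))$ for uniform $U$. By (F4), conditioning on the Poisson count, the first term has conditional mean at most $C_m\sqrt{f(A)/(bN)}$. Its sum over cells has mean at most $C_m\sqrt{2/b}$, which is at most $\delta$ for large $b$.

By (9), the sum of the third terms has mean at most $Cb/r$, which is at most $\delta$ for large $r$.

By (F1), $f$ is within $2\Delta_k(f)+\delta$ of a member of $\mathcal S_{Ck}$. For large $M_1$, (12) bounds the mean of the sum of the second terms by $4\Delta_k(f)+5\delta$. Thus
$$\mathrm EW_\lambda\ge J_\lambda(f)-4\Delta_k(f)-8\delta,$$
and (5) completes this case.

**The case $g<g_*$.** Choose $h\in\mathcal M_g$ with $\int(f-h)_+\le\Delta_g(f)+\delta$. For large $m$, some $s\in\mathcal S_m$ has $\|s-h\|\le\delta$. Then (12) gives $\mathrm EW_\circ\le\Delta_g(f)+6\delta$.

Conversely, every $s$ satisfies $\Delta_g(f)\le\int(f-s)_++\inf_{h\in\mathcal M_g}\int(s-h)_+$. By (F4) and (12),
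$$\mathrm EW_\circ\ge\Delta_g(f)-C_m/\sqrt r-4\Delta_k(f)-5\delta.$$
Taking $r$ large finishes the proof. ∎

### Proof of Lemma 3

Consider the Fejér polynomial
$$\Phi(x)=\prod_{i=1}^{\ell-1}(1-x/x_i),\qquad x_i=\sin^2(i\pi/\ell).$$
It satisfies $\Phi(\sin^2\theta)=\sin^2(\ell\theta)/(\ell^2\sin^2\theta)$ and $\sum_i1/x_i=(\ell^2-1)/3$. Since $\ell$ is odd, its roots are double, so $\Phi\ge0$. The absolute values of its coefficients sum to $\Phi(-1)=(\mathsf T_\ell(3)-1)/(2\ell^2)\le6^\ell$, where $\mathsf T_\ell$ is the Chebyshev polynomial.

Put $\kappa=1+(\ell^2-1)/(12\ell)$. For $t\ge0$, write $x=t/(4\ell)$, $s=\kappa t$ and $\psi(t)=e^{-t}\Phi(x)$.

- If $x\le x_1$, which includes the range $s\le1$, the product form gives $1-s\le\psi\le e^{-s}$.
- If $0<x\le1$, then $\psi\le1/(\ell^2x)\le4/s$. If also $x\ge x_1\ge4/\ell^2$, then $\psi\le1/4$.
- If $x\ge1$, then $\Phi(x)\le(6x)^\ell\le e^{t/2}$. Since $s\le t^2/4$, we get $\psi\le e^{-t/2}\le\min(1/4,4/s)$.

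In particular, $\psi\le\min(1/e,4/s)$ whenever $s\ge1$.

Define $\Psi(v)=\psi(v/(q\kappa))^q$, with $q\ge D$. For $v\le q$,
$$0\le e^{-v}-\Psi(v)\le e^{-v}-(1-v/q)^q\le v^2e^{-v}/q.$$
For $v>q$, we have $\Psi(v)\le e^{D-q}(4q/v)^D$. The required approximation follows for large $q$, uniformly in $\ell$.

Finally, $\Psi(\kappa t)=e^{-t}\Phi(t/(4q\ell))^q=\sum_ja_je^{-t}t^j/j!$, where $j\le q\ell$, $a_0=1$, and $|a_j|\le j!\,6^{q\ell}(4q\ell)^{-j}\le6^{q\ell}$. ∎

### Proof of Lemma 4

The expected sample size follows from the intensities. We prove the other bounds for each fixed dyadic system. By Jensen's inequality, they survive averaging over the system.

**Bias.** If $\Xi_\tau\ne0$, then every witness meets $Y'$, $i_\tau\le Y'(A_\tau)\le q\ell+1$, and $Z'(A_\tau)\le q\ell+r$. Hence at most $2|Y'|^2$ terms are nonzero, and
$$|\Xi_\tau|\le e^{C\ell}/N.\tag{13}$$
We may therefore take expectations term by term. The set $A_\tau$ and its witnesses are disjoint, so the Mecke formula gives
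$$\mathrm E(\Xi_\tau\mid V_{1:r})=v_\tau^{i_\tau}\Psi(v_\tau)\Psi(bv_\tau)\prod_B\{1-\Psi(Nf(B))\}\sum_{j=1}^r\frac{(bN)^j}{j!}\int_{A_\tau^j}\hat u_\lambda\,f^{\otimes j}.\tag{14}$$
Averaging over $V_{1:r}$ replaces $\hat u_\lambda$ by $\bar u_\lambda$. The sum over $j$ is then at most $Cv_\tau(1+v_\tau)^{r-1}/N$.

By Lemma 3, each factor $1-\Psi(v)$ is within a relative error $2\eta$ of $1-e^{-v}$. Comparing with (8) and using (9), the bias is at most
$$\frac{C\eta}N\sum_\tau\omega_\tau v_\tau(1+v_\tau)^{r-1-D}\le11C\eta.$$
Here $C$ does not depend on $\eta$, so the bias is at most $\delta$ for small $\eta$. The estimator $\hat W_\circ$ is unbiased.

**Variance given $V_{1:r}$.** Add a point $x$ to $Y'$ or to $Z'$. Put $Y^+=Y'\cup\{x\}$ and $\ell'=q\ell+2$. If $\Xi_\tau$ changes, then all its witnesses meet $Y^+$, and $i_\tau\le Y^+(A_\tau)\le\ell'$. Moreover, $x$ lies in $A_\tau$ or in a witness $B$ with $Y^+(B)\le\ell'$.

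Form the binary tree whose leaves are the points of $Y^+$ and whose inner vertices are its forks. The parent of $Q$, and $Q'$ when present, are vertices. Each intermediate fork on a downward path has a child box off the path, and that box holds a point of $Y^+$.

- On the path from the parent of $Q$ to $Q'$, these boxes lie in $A_\tau$.
- If $x\in A_\tau$, the same holds on the path from the parent of $Q$ to $x$, with at most one exception.
- If $x\in B$, the boxes off the path from the parent of $B$ to $x$ lie in $B$.

Thus the parent of $Q$, and $Q'$, are within distance $2\ell'+3$ of $x$. Degrees are at most three, so at most $e^{C\ell}$ terms change.

By (13) and the Poincaré inequality, $\operatorname{Var}(\sum_\tau\Xi_\tau\mid V_{1:r})\le e^{C\ell}/N$. Averaging $\lceil k/g\rceil$ copies reduces this to $e^{C\ell}/k$. The same bound holds for $\hat W_\circ$, since $|\hat u_\circ|\le e^{C\ell}$.

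**Variance due to $V_{1:r}$.** The sum of (14) over $\tau$ has the form $\sum_j\int\hat u_\lambda\,d\mu_j$ for nonnegative deterministic measures $\mu_j$. By (C3), the marginal of $\mu_j$ in each argument has density at most
$$CNf(x)\sum_{\tau:x\in A_\tau}\omega_\tau(1+v_\tau)^{r-1-D}\le CNf(x).$$
Adding a point $z$ to $V_i$ affects $\hat u_\lambda$ only when $x_i\prec z$ and at most $q\ell+b$ points of $V_i$ lie between them. The $f$-mass of this set of $x_i$ is stochastically at most Gamma$(q\ell+b+1)/n_1$.

Since $|\hat u_\lambda|\le e^{C\ell}/N$, the Poincaré inequality bounds the variance of the conditional mean by
$$rn_1\cdot e^{C\ell}/n_1^2\le e^{C'\ell}/k.$$
For $\hat W_\circ$, the conditional mean is $\int\hat u_\circ f^{\otimes r}$, and the same argument applies. ∎

### Proof of Theorem 1

Take $\delta\le\epsilon/29$. We may assume $C_1\ge1$. Let $\ell$ be the largest odd integer with $e^{C_1\ell}\le\sqrt k$, so that $\ell$ is of order $\log k$.

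Choose a set of $O(\log k)$ indices in $[k]$ such that every $g\in[k]$ has a chosen index $g'\in[g,(1+\delta)g]$. Dropping the lightest components shows that $\Delta_{g'}\le\Delta_g\le\Delta_{g'}+\delta$.

For each chosen index, obtain $\hat T_{g'}$ by replacing $\mathrm EW$ with $\hat W$ in the definition of $T_{g'}$. Realize the Poisson processes by drawing their sizes and using disjoint blocks of the data. Different indices may reuse the data. If $n\ge Ck/\log k$ with $C$ large, the probability of running out of observations is at most $e^{-ck/\log k}$.

By Lemma 4, Chebyshev's inequality and a union bound, all the errors $|\hat T_{g'}-T_{g'}|$ are at most $2\delta$, except with probability $O(k^{-1/2}\log k)$. Put $\hat\Delta_g=\hat T_{g'}-14\delta$. Lemma 2 then gives (2). ∎

### Proof of Theorem 2

Corollary 1 gives the upper bound. For the lower bound, we use Wu and Yang (2019, Thm. 2). Consider distributions $p$ on $\mathbb N$ whose nonzero masses are at least $1/k$. For fixed $\epsilon'\in(0,1/2)$, estimating the support size $S$ within $\epsilon'k$ with probability $0.9$ requires $\Omega(k/\log k)$ observations. By taking medians, the same holds with probability $3/4$.

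Fix $h\in\mathcal H$ and a ball $B$ with $h(B)\ge3/4$. Take points $\mu_i$, $i\in\mathbb N$, so far apart that the balls $B+\mu_i$ are disjoint and no component gives mass above $1/(4k)$ to two of them. This is possible by (A2). Uniform integrability bounds the scale of a component with that much mass in one ball, and tightness then confines its mass near that ball.

A sample from $p$ can be converted into a sample from $f=\sum_ip_ih(\cdot-\mu_i)\in\mathcal M_S$. Any member of $\mathcal M_g$ gives mass at most $1/(4k)$ to at least $S-g$ occupied balls. Each of these has $f$-mass at least $3/(4k)$. Hence $\Delta_g(f)\ge(S-g)/(2k)$.

A statistic satisfying (1) therefore lies in $[S-2\epsilon k,S]$ with probability at least $3/4$. Adding $\epsilon k$ estimates $S$ within $\epsilon k$, which forces $n=\Omega(k/\log k)$. ∎

### Proof of Theorem 3

The case $d=1$ follows from Theorem 2.

**Step 1: the upper bound.** We use the minimum distance estimator of Yatracos (1985). Let $\mathsf d$ be the uniform distance between measures over the sets $\{s>s'\}$, $s,s'\in\mathcal P_m$. Then $\|s-s'\|\le2\mathsf d(s,s')$ on $\mathcal P_m$. Let $\hat s$ minimize the distance to the empirical measure, to within $1/n$, over a countable dense subset of $\mathcal P_m$. The triangle inequality and (F4) give
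$$\mathrm E\|\hat s-f\|\le5\inf_{s\in\mathcal P_m}\|s-f\|+C\sqrt{m\log(2m)/n}.\tag{15}$$

By affine invariance, every normal PDF is within $\gamma$ of $\mathcal P_{C_\gamma}$. For $f\in\mathcal M_k$, a sample of size $O(k\log k)$ thus gives $\|\hat s-f\|\le\epsilon$ with probability at least $3/4$. On that event, $\frac12\inf_{h\in\mathcal M_g}\|\hat s-h\|-\epsilon/2$ lies in $[\Delta_g-\epsilon,\Delta_g]$ for every $g$. The STP then satisfies (1).

It suffices to prove the lower bounds for $d\in\{2,3\}$. Appending independent standard normal coordinates does not increase $g_0$, and by marginalization it does not decrease $\Delta_g$.

**Step 2: thin components.** Let $\phi$ be the standard normal PDF on $\mathbb R^d$. Put $w=c_0/k$ and $\varrho=\sqrt{1-w^2}$, where $c_0\le1/2$ is chosen in Step 3. For $\theta=(a,t)\in[0,1/2]^{d-1}\times[0,1/2]$, put $u=(a,\sqrt{1-|a|^2})$. Let $\phi_\theta$ be the normal PDF with mean $\varrho tu$ and covariance $I-\varrho^2uu^\top$. We claim that
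$$K(\theta,\theta'):=\int\frac{\phi_\theta\phi_{\theta'}}\phi\le\frac{C_0}{w+|\theta-\theta'|}\tag{16}$$
for an absolute constant $C_0$.

The PDF $\phi_\theta$ is that of $X\sim\phi$ given $\varrho u^\top X+w\xi=t$, where $\xi$ is an independent standard normal. By Bayes' formula, $K$ is the standard bivariate normal PDF at $(t,t')$, with correlation $z=\varrho^2u^\top u'$, divided by the product of its marginals:
$$K=(1-z^2)^{-1/2}\exp\Big\{-\frac{z^2(t-t')^2}{2(1-z^2)}+\frac{ztt'}{1+z}\Big\}.$$
Now (16) follows from $z\ge1/4$ and $1-z^2\ge w^2+|a-a'|^2/4$.

**Step 3: a random mixture has no short approximation.** Let $\theta_1,\dots,\theta_k$ be independent and uniform on $[0,1/2]^d$, and put $G=k^{-1}\sum_i\phi_{\theta_i}$. We show that there are absolute constants $c_0,c_1>0$ such that, for large $k$ and $m=\lfloor c_1k\rfloor$,
$$\Pr\Big(\inf_{s\in\mathcal P_m}\|s-G\|\le1/40\Big)\le1/10.\tag{17}$$

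Draw a sample $\mathbf X$ of size $n_2=\lfloor c_2k\log k\rfloor$ from $G$. Draw $(\theta'_i)$ from the posterior given $\mathbf X$, and let $G'$ be the corresponding mixture. Both parameter vectors have the prior as their marginal law.

Call $i$ *matched* if $|\theta_i-\theta'_j|\le k^{-3/4}$ for some $j$. Splitting according to whether $G'\le T\phi$, for a constant $T$, gives
$$\int\min(G,G')\le\frac{\#\text{matched}}k+G'(\{G'\le T\phi\})+\frac1{Tk^2}\sum_{i\text{ unmatched}}\sum_jK(\theta_i,\theta'_j).\tag{18}$$

In the last sum, $K\le\sqrt2C_0\tilde K$, where $\tilde K(\theta,\theta')=(k^{-3/2}+|\theta-\theta'|^2)^{-1/2}$. This kernel is positive definite, being a mixture of Gaussian kernels. By the Cauchy–Schwarz inequality and $d\ge2$,
$$\mathrm E\sum_{i,j}\tilde K(\theta_i,\theta'_j)\le\mathrm E\sum_{i,j}\tilde K(\theta_i,\theta_j)\le k^{7/4}+Ck^2.$$
The last term in (18) thus has mean at most $C/T$, with $C$ independent of $c_0$.

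Under $\phi_\theta$, we have $\phi_\theta/\phi\ge w^{-1}e^{-\xi^2/2}$, where $\xi=(u^\top X-\varrho t)/w$ is standard normal. The middle term is therefore at most $\Pr(e^{-\xi^2/2}\le Tc_0)$.

For the first term, (16) gives $\mathrm E\int G^2/\phi\le C/c_0$. By independence of the $\theta_i$, the mutual informations satisfy
$$\sum_iI(\theta_i;\theta'_{1:k})\le I(\theta_{1:k};\mathbf X)\le n_2\log(C/c_0).$$
If $\theta_i$ were independent of $\theta'_{1:k}$, it would be matched with probability at most $Ck^{-1/2}$. Fano's inequality therefore bounds the mean of the first term by
$$\frac{(n_2/k)\log(C/c_0)+\log2}{\log(\sqrt k/C)}.$$

Choose $T$ large, then $c_0$ small, then $c_2$ small. For large $k$, (18) has mean at most $1/800$, so $\Pr(\|G-G'\|\le1)\le1/400$. Given $\mathbf X$, the mixtures $G$ and $G'$ are independent and identically distributed. Hence every estimator $\hat s$ has $\Pr(\|\hat s-G\|\le1/2)\le1/20$.

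Now take $c_1$ small enough that the last term in (15) is at most $1/8$ at $n=n_2$. For every $G$ in the event of (17), the estimator in (15) has error at most $1/2$ with probability at least $1/2$. This proves (17).

**Step 4: two priors.** Fix a large constant $M$. Let $\Omega^0$ equal $M$ with probability $1/M$, and $0$ otherwise. Let $\Omega^1$ equal $2M-1$ with probability $1/(4M-3)$, and $1/2$ otherwise. Both have mean $1$ and second moment $M$.

Under prior $e\in\{0,1\}$, take independent copies $\Omega_i$ of $\Omega^e$, independent of the $\theta_i$, and put
$$f=\frac1S\Big(\phi+\frac1k\sum_{i=1}^k\Omega_i\phi_{\theta_i}\Big)\in\mathcal M_{k+1},\qquad S=1+\frac1k\sum_i\Omega_i.$$
Under prior 0, $g_0(f)\le2k/M$ with probability tending to one.

Under prior 1, with probability tending to one, $S\le3$ and at most $k/M$ of the weights are large. Suppose that this holds and $\Delta_g(f)\le\epsilon$. Take $h\in\mathcal M_g$ with $\|f-h\|\le3\epsilon$. Then $G$ is within $18\epsilon$ of
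$$2\Big(Sh-\phi-\frac1k\sum_i(\Omega_i-\tfrac12)\phi_{\theta_i}\Big).$$
This combines at most $g+1+k/M$ normal PDFs, with absolute coefficients summing to at most 12. Approximate each within $1/1000$ by a member of $\mathcal P_C$. Since $18\epsilon+12/1000<1/40$, (17) shows that, for large $M$,
$$\Pr(g_\epsilon(f)\ge c_3k)\ge0.9-o(1),$$
where $c_3>0$ does not depend on $M$.

**Step 5: the priors cannot be distinguished.** Observe a Poisson process with intensity $2nSf$. It supplies $n$ independent observations from $f$, except with probability $e^{-cn}$. It is the superposition of a background with intensity $2n\phi$ and $k$ independent clusters, one for each $i$.

Change the clusters from prior 0 to prior 1 one at a time. Adding independent clusters cannot increase total variation distance. The distance between the two data laws is thus at most $k$ times the distance for the background and a single cluster.

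Relative to the background, that process has likelihood ratio
$$R_e=\mathrm E_{\Omega^e,\theta}\Big[e^{-2n\Omega^e/k}\prod_x\Big(1+\frac{\Omega^e\phi_\theta(x)}{k\phi(x)}\Big)\Big].$$
Under the background law, the bracketed terms for $(\Omega,\theta)$ and $(\Omega',\theta')$ have inner product $\exp(2n\Omega\Omega'K(\theta,\theta')/k^2)$. Therefore
$$\mathrm E(R_0-R_1)^2=\sum_{j\ge3}\frac{(2n/k^2)^j}{j!}\{\mathrm E(\Omega^0)^j-\mathrm E(\Omega^1)^j\}^2\,\mathrm EK(\theta_1,\theta_2)^j,$$
since the terms with $j\le2$ cancel.

For $j\ge3$, (16) gives $\mathrm EK^j\le(C_0/w)^jB_d$, where
$$B_d=\mathrm E\Big(\frac w{w+|\theta_1-\theta_2|}\Big)^3\le\begin{cases}Cw^2,&d=2,\\Cw^3\log(1/w),&d=3.\end{cases}$$
Put $x=8C_0M^2n/(c_0k)$. The squared total variation distance between the data laws is at most $k^2B_dx^3e^x$.

For $d=2$, this is at most $1/16$ when $n=\lfloor ck\rfloor$ and $c=c(M)$ is small. For $d=3$, it tends to zero when $n=\lfloor ck\log k\rfloor$ and $c$ is small enough that $x\le\frac12\log k$.

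Finally, suppose that (1) holds on $\mathcal M_{k+1}$ at such an $n$, with $g_\epsilon$ replaced by $g_\epsilon/A$ for a fixed $A\ge1$. Take $M>2A/c_3$. The event $\{\hat g_n>2k/M\}$ has probability at most $1/4+o(1)$ under prior 0, and at least $0.675-o(1)$ under prior 1. This contradicts a total variation distance of at most $1/4$. ∎
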